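# Biometric Identification Systems With Many Correlated Chosen and Generated Secret Keys

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Yachongka and Yagi found the capacity region of a biometric identification system with one chosen and one generated secret key whose mutual information rate is at most $\Gamma$. We give each user $m$ chosen keys of one rate and $\ell$ generated keys of another, and require that any $t$ compromised keys reveal at most rate $\Gamma$ about any other key. For finite alphabets, we reduce the capacity region to the least joint entropy rate of such keys. We find this rate in closed form if $m\le t$, if $\ell>t$, or if $t<\binom{\ell}{2}$ and $m$ exceeds an explicit threshold. For fixed $3\le\ell\le t$, large $m$, and sufficiently long keys, two phenomena appear that are absent with two keys. First, the Shannon-type inequalities among the keys do not give a tight converse. Second, linear key derivation is optimal if and only if $t<\binom{\ell}{2}$. When $t\ge\binom{\ell}{2}$ in this regime, the best scheme saves $\Theta(\Gamma/\sqrt m)$ over pairwise sharing of bits, whereas linear schemes save $O(\Gamma/m)$.

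## 1. Introduction

A *biometric identification system* (BIS) recognizes an enrolled user from a noisy measurement. Its identification capacity was found in [2], and the trade-off with storage in [3]. Secret keys and privacy constraints were added in [4], [5], and noisy enrollment was treated in [6], [7]. In these works a key is either chosen independently of the biometric data or generated from it.

Yachongka and Yagi [1] placed both kinds of key in one system, with two-factor authentication as a possible application. They allowed the two keys to have mutual information up to $n\Gamma$, where $n$ is the block length. Their optimal scheme copies bits of the chosen key into the generated key, and their converse treats the correlation with the chain rule alone.

One can read $\Gamma$ as the damage that losing one key does to the other. A user of several services holds many keys and may lose several of them. This raises a question: if any $t$ lost keys may reveal at most $n\Gamma$ bits about another key, how should the keys be correlated? In particular, does it still suffice to share bits, or more generally to derive the keys by linear maps?

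We study this question for $m$ chosen and $\ell$ generated keys. We first express the capacity region through the least joint entropy rate of the keys. The main work is to evaluate that rate. If $m\le t$ or $\ell>t$, it is optimal to give all generated keys one common core. For $3\le\ell\le t$ and large $m$, the answer depends on the sign of $t-\binom{\ell}{2}$.

- If $t<\binom{\ell}{2}$, the common core remains exactly optimal at all rates. For long keys, this does not follow from the Shannon-type inequalities among the keys.
- If $t\ge\binom{\ell}{2}$ and the keys are long, every linear scheme is strictly suboptimal. A scheme built from weakly correlated Gaussian variables achieves the optimal order of improvement.

The meaning of "long" is given in (18). Both converses rest on a family of information inequalities (Lemma 2). Its simplest consequence is that, for independent $C_1,\dots,C_r$ and arbitrary $A,B$,

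$$\sum_{p=1}^r\big[I(A;B)-I(A;B|C_p)\big]\le\Big(2\,I(A;B)\sum_{p=1}^r I(A,B;C_p)\Big)^{1/2}.\tag{1}$$

The first member of the family is the inequality of Makarychev, Makarychev, Romashchenko and Vereshchagin [9], which generalizes that of Zhang and Yeung [8]. Our proof uses the copy technique of [8]. The idea of iterating it to obtain a quadratic relation is due to Matúš [10]. Related approximate Ingleton inequalities, under other hypotheses, appear in [11], [12].

Linear codes and Shannon-type inequalities are known to be insufficient for networks constructed from matroids [13]. It is also known that symmetry within two groups of variables does not remove non-Shannon constraints [14], and that Gaussian vectors can violate Ingleton's inequality [15]. Here these effects govern a symmetric problem with one encoder, one decoder and one leakage parameter, and we can measure their size.

Section 2 describes the model, and Sect. 3 states the results. Section 4 discusses special cases, and Sect. 5 lists what remains open. The proofs are in the Appendixes.

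## 2. Notation and System Model

Random variables (RVs) take finitely many values unless they are called Gaussian. We write $[k:k']=\{k,\dots,k'\}$, $z^+=\max\{z,0\}$, and $S_{\mathcal A}=(S_a)_{a\in\mathcal A}$. The base of $\log$ is 2.

Fix integers $m,\ell\ge1$ and $1\le t\le m+\ell-1$. The chosen keys are indexed by $\mathcal C=[1:m]$ and the generated keys by $\mathcal G=[m+1:m+\ell]$. Put $\mathcal K=\mathcal C\cup\mathcal G$. The letters $c$ and $g$ denote elements of $\mathcal C$ and $\mathcal G$, respectively.

Each user $w\in[1:M_I]$ has a sequence $X_w^n$ drawn i.i.d. from $P_X$. The user also has $m$ chosen keys, each uniform on a set of size $M_C$. All these sequences and keys are independent.

In the *enrollment phase*, $X_w^n$ passes through a memoryless channel $P_{Y|X}$, and the encoder computes

$$(J(w),S_{\mathcal G}(w))=e(Y_w^n,S_{\mathcal C}(w)).$$

The helper data $J(w)\in[1:M_J]$ of all users form a public database $\boldsymbol J$.

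In the *identification phase*, the sequence of an unknown user $W$ passes through a memoryless channel $P_{Z|X}$. The decoder outputs $(\widehat W,\widehat S_{\mathcal K})=d(Z^n,\boldsymbol J)$. All users are enrolled by the same encoder, so we omit $w$ from information quantities.

A *polymatroid* on $\mathcal K$ is a nondecreasing submodular set function $h$ with $h(\emptyset)=0$. We write $I_h$ for (conditional) mutual information computed with $h$ in place of entropy. We use three closed convex cones $\mathcal H_{\rm lin}\subseteq\mathcal H\subseteq\mathcal H_{\rm Sh}$.

- $\mathcal H_{\rm Sh}$ consists of all polymatroids, that is, all functions obeying the Shannon-type inequalities.
- $\mathcal H$ is the closure of the set of entropy functions $\mathcal A\mapsto H(V_{\mathcal A})$. It is a convex cone by [16].
- $\mathcal H_{\rm lin}$ is the closure of the nonnegative multiples of those entropy functions in which each $V_a$ is a linear function of one uniform vector. The finite field is arbitrary but fixed.

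## 3. Problem Formulation and Main Results

**Definition 1.** Let $\Gamma\ge0$. A tuple $(R_I,R_C,R_G,R_J,R_L)\in\mathbb R_+^5$ is *$\Gamma$-achievable* if, for every $\delta>0$ and all large $n$, some pair $(e,d)$ satisfies

$$\max_w\Pr\{(\widehat W,\widehat S_{\mathcal K})\ne(W,S_{\mathcal K}(W))\mid W=w\}\le\delta,\tag{2}$$

$$\tfrac1n\log M_I\ge R_I-\delta,\tag{3}$$

$$\tfrac1n\log M_C\ge R_C-\delta,\tag{4}$$

$$\tfrac1nH(S_g)\ge R_G-\delta\quad(g\in\mathcal G),\tag{5}$$

$$\tfrac1n\log M_J\le R_J+\delta,\tag{6}$$

$$\tfrac1nI(X^n;J)\le R_L+\delta,\tag{7}$$

$$\tfrac1nI(S_a;S_{\mathcal B})\le\Gamma+\delta\quad(a\in\mathcal K,\ \mathcal B\subseteq\mathcal K\setminus\{a\},\ |\mathcal B|\le t),\tag{8}$$

$$\tfrac1nI(S_{\mathcal K};J)\le\delta.\tag{9}$$

The set of these tuples is the *$\Gamma$-capacity region* $\mathcal R(\Gamma)$.

**Remark 1.** Conditions (8) and (9) give $I(S_a;S_{\mathcal B},J)\le n(\Gamma+2\delta)$. Thus the guarantee also covers an adversary who reads the helper data.

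**Definition 2.** A polymatroid $h$ is *admissible* if

$$h(\mathcal D)=|\mathcal D|R_C\ \ (\mathcal D\subseteq\mathcal C),\qquad h(g)\ge R_G,\qquad I_h(a;\mathcal B)\le\Gamma\tag{10}$$

for all $g$ and all $(a,\mathcal B)$ in (8). Let $\Phi$, $\Phi_{\rm lin}$ and $\Phi_{\rm Sh}$ be the minimum of $h(\mathcal K)$ over admissible $h$ in $\mathcal H$, $\mathcal H_{\rm lin}$ and $\mathcal H_{\rm Sh}$, respectively.

Independent keys are admissible, so the minima exist by compactness. They are nondecreasing in $R_G$, homogeneous in $(R_C,R_G,\Gamma)$, and satisfy $\Phi_{\rm Sh}\le\Phi\le\Phi_{\rm lin}$.

**Theorem 1.** *The region $\mathcal R(\Gamma)$ consists of the tuples in $\mathbb R_+^5$ for which*

$$\begin{aligned}R_I+\Phi&\le I(Z;U),\\ R_J&\ge I(Y;U)-I(Z;U)+R_I+mR_C,\\ R_L&\ge I(X;U)-I(Z;U)+R_I\end{aligned}\tag{11}$$

*for some $U$ with $Z-X-Y-U$ and $|\mathcal U|\le|\mathcal Y|+2$.*

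Theorem 1 is proved in Appendix A. It is not yet explicit, since membership in $\mathcal H$ is undecidable in general [17]. The next theorems, proved in Appendix B, evaluate $\Phi$. When $\ell\le t$, put

$$s=t+1-\ell,\qquad N=\binom{\ell-1}{2},\qquad \xi_0=\frac1t\binom{\ell}{2},\tag{12}$$

$$\Psi(\xi)=\max\{mR_C,\ sR_C+\ell(R_G-\Gamma)+\xi\Gamma\}.\tag{13}$$

Note that $s-N=t-\binom{\ell}{2}=t(1-\xi_0)$.

**Theorem 2.** *Put $\kappa=\min\{\Gamma,R_G\}$, $x=(R_C-\kappa/m)^+$, $y=R_G-\kappa$, and*

$$\Phi_0=\max\Big\{mR_C,\ R_G+\max_{i,j}\,(ix+jy)\Big\},\tag{14}$$

*where $i\in[0:m]$, $j\in[0:\ell-1]$ and $i+j\le t$. Then $\Phi_{\rm lin}\le\Phi_0$. Moreover, $\Phi=\Phi_{\rm lin}=\Phi_0$ for all $R_C,R_G,\Gamma\ge0$ in each of the following cases:*

(i) $m\le t$;

(ii) $\ell>t$;

(iii) $\ell\le t<\binom{\ell}{2}$ *and*

$$m\ge t-2+6\Big(\frac{sN}{N-s}\Big)^2.\tag{15}$$

**Theorem 3.** *Let $\ell\le t<m$, $t\ge\binom{\ell}{2}$ and $R_C\ge3\Gamma$. If $\ell\le2$, then $\Phi=\Psi(\xi_0)$. If $\ell\ge3$, there are constants $b$ and $m_1$, depending only on $(\ell,t)$, such that for $m\ge m_1$,*

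$$\Psi\Big(\xi_0-N\sqrt{\frac{2}{m-t+2}}\Big)\le\Phi\le\Psi\Big(\xi_0-\frac{\binom{\ell}{3}}{t\sqrt{\ell m}}+\frac bm\Big).\tag{16}$$

**Theorem 4.** *Let $\ell\le t<m$ and $R_C\ge3\Gamma$. Then $\Phi_{\rm Sh}=\Psi((\ell-1)/t)$. If also $t\ge\binom{\ell}{2}$, then*

$$\Psi(\xi_0-N/m)\le\Phi_{\rm lin}\le\Psi(\xi_0).\tag{17}$$

**Corollary 1.** *Fix $3\le\ell\le t$. For all sufficiently large $m$ and all rates with*

$$R_C\ge3\Gamma>0,\qquad \ell(R_G-\Gamma)\ge(m-s)R_C,\tag{18}$$

*we have $\Phi_{\rm Sh}<\Phi$. Under the same conditions, $\Phi=\Phi_{\rm lin}$ if and only if $t<\binom{\ell}{2}$.*

*Proof.* Under (18), $\Psi$ is strictly increasing on $[0,\infty)$. If $t<\binom{\ell}{2}$, Theorem 2 gives $\Phi=\Phi_{\rm lin}=\Psi(1-s/m)$, and $1-s/m>1-s/t=(\ell-1)/t$. Otherwise, compare (16) with Theorem 4 and use $\xi_0>(\ell-1)/t$. ∎

The threshold $\binom{\ell}{2}$ comes from two ways of extending the scheme of [1]. In the first, all generated keys contain one core of rate $\Gamma$, drawn evenly from the chosen keys. In the second, each pair of keys, not both chosen, shares its own string of rate $\Gamma/t$. Each scheme is then compressed so that only sets of at most $t+1$ keys, and the set of chosen keys, need retain their entropy.

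Under (18), the two schemes cost $\Psi(1-s/m)$ and $\Psi(\xi_0)$. For large $m$, the first is cheaper than the second when $\xi_0>1$, and it is then exactly optimal. When $\xi_0\le1$ and $\ell\ge3$, the second can be improved by order $\Gamma/\sqrt m$, and by no more.

## 4. Special Cases and Examples

### 4.1 Connections to Previous Results

For $m=\ell=t=1$, Theorem 2 gives

$$\Phi=\max\{R_C,\ R_G,\ R_C+R_G-\Gamma\},$$

and (11) becomes [1, Theorem 1]. For $\Gamma=0$ and $t=m+\ell-1$, it gives $\Phi=mR_C+\ell R_G$, the cost of independent keys.

### 4.2 Examples of Three and Four Generated Keys

Let $\ell=t=4$. Then $s=1$ and $N=3$, and (15) reads $m\ge16$. For such $m$, with $R_C\ge\Gamma/m$ and $R_G\ge\Gamma$,

$$\Phi=\max\{mR_C,\ R_C+4R_G-(3+1/m)\Gamma\}.$$

For $R_C\ge3\Gamma$, Shannon-type inequalities yield only the same expression with $1/4$ in place of $1/m$.

Next let $\ell=t=3$, let $m$ be large, and assume (18). Write each minimum as $R_C+3R_G-(2+\sigma)\Gamma$. The theorems give the following values.

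| Minimum | Saving $\sigma$ |
|---|---|
| $\Phi_{\rm lin}$ | $1/m$ |
| $\Phi$ | between $\frac{1}{3\sqrt{3m}}-O(1/m)$ and $\sqrt{2/(m-1)}$ |
| $\Phi_{\rm Sh}$ | $1/3$ |

These gaps affect every source with $I(Y;Z)>0$. Indeed, one can scale $(R_C,R_G,\Gamma)$ until $\Phi=I(Y;Z)$, which is the largest value of $I(Z;U)$. The scaled key rates are achievable with $R_I=0$, although $\Phi_{\rm lin}>I(Y;Z)$.

### 4.3 Examples of Binary Sources

Let $X$ be a uniform bit, and let the two channels be binary symmetric with crossover probabilities $p_E$ and $p_D$. Write $H_b$ for binary entropy and $p*q=p(1-q)+(1-p)q$. By [1, Sect. 4.2], binary symmetric test channels suffice for the three information terms in (11). Thus $\mathcal R(\Gamma)$ is the union over $q\in[0,1/2]$ of the regions

$$\begin{aligned}R_I+\Phi&\le1-H_b(q*p_E*p_D),\\ R_J&\ge H_b(q*p_E*p_D)-H_b(q)+R_I+mR_C,\\ R_L&\ge H_b(q*p_E*p_D)-H_b(q*p_E)+R_I.\end{aligned}$$

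In the three cases of Theorem 2, this description is fully explicit.

## 5. Conclusion and Future Work

We extended the correlated-key BIS to many keys, of which $t$ may be compromised. The capacity region is explicit in the cases of Theorem 2, and for $\ell\le2$ when $R_C\ge3\Gamma$. For $3\le\ell\le t$, many chosen keys and rates satisfying (18), linear key derivation is optimal exactly when $t<\binom{\ell}{2}$.

Three questions remain open. We determined the order of the $m^{-1/2}$ term in (16), but not its constant. We did not settle $\ell\le t<\binom{\ell}{2}$ when $m$ lies between $t$ and the threshold (15). Finally, Theorem 3 does not cover $R_C<3\Gamma$.

## Appendix A: Proof of Theorem 1

We use two facts from the proof of [1, Theorem 1].

**Lemma 1** ([1, Appendix A]).

(i) *Consider a code with one uniform chosen key $S_C$ and one generated key $S_G$ that satisfies (2) and (9). There is a $U$ with $Z-X-Y-U$ and $|\mathcal U|\le|\mathcal Y|+2$ such that*

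$$\begin{aligned}\tfrac1n[\log M_I+H(S_C,S_G)]&\le I(Z;U)+o(1),\\ \tfrac1n\log M_J&\ge I(Y;U)-I(Z;U)+\tfrac1n[\log M_I+H(S_C)]-o(1),\\ \tfrac1nI(X^n;J)&\ge I(X;U)-I(Z;U)+\tfrac1n\log M_I-o(1).\end{aligned}$$

*Here $o(1)$ vanishes as $n\to\infty$ and $\delta\to0$.*

(ii) *Let $Z-X-Y-U$, $0\le R_I<I(Z;U)$ and $\delta>0$. For all large $n$ there is an encoder $Y^n\mapsto(J_0,K)$, with $K\in[1:M_K]$, for which (3) holds and $(W,K(W))$ is decoded with maximal error probability at most $\delta$. Moreover,*

$$\begin{aligned}\tfrac1n\log M_K&\ge I(Z;U)-R_I-\delta,\\ H(K|J_0)&\ge\log M_K-n\delta,\\ \tfrac1n\log|\mathcal J_0|&\le I(Y;U)-I(Z;U)+R_I+\delta,\\ \tfrac1nI(X^n;J_0)&\le I(X;U)-I(Z;U)+R_I+\delta.\end{aligned}$$

Part (i) lists three intermediate bounds of the converse in [1], none of which uses the correlation constraint. Their Fano term vanishes because the alphabets involved have size $2^{O(n)}$. Indeed, $S_G$ is a function of $(Y^n,S_C)$, and the first bound then forces $\log M_I+H(S_C)=O(n)$.

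Part (ii) is the code of [1] before masking. In the notation there, $K=(S_1,S_2)$ and $J_0=M$; see [1, Lemma 5] and the analyses that follow it.

### A. Converse Part

Take codes for a $\Gamma$-achievable tuple with $n\to\infty$ and $\delta\to0$. Apply Lemma 1(i) with $S_C=S_{\mathcal C}$ and $S_G=S_{\mathcal G}$.

Let $M'=\min\{M_C,\lceil2^{nR_C}\rceil\}$. Put $S'_c=S_c\bmod M'$ and $S'_g=S_g$. The $S'_c$ are independent, and $\log M'-1\le H(S'_c)\le\log M'$.

The functions $h_n(\mathcal A)=\frac1nH(S'_{\mathcal A})$ lie in $\mathcal H$, and they are bounded by Lemma 1(i). Pass to a subsequence along which both $h_n$ and $P_{U|Y}$ converge. By (4), (5), (8) and data processing, the limit $h$ is admissible. Hence

$$\Phi\le h(\mathcal K)\le\liminf\tfrac1nH(S_{\mathcal K}).$$

The three bounds of Lemma 1(i) now give (11). ∎

### B. Direct Part (Achievability)

Suppose that (11) holds. If $\Phi=0$, use constant keys and Lemma 1(ii), lowering $R_I$ slightly if necessary. When $I(Z;U)=0$, it suffices to enroll one user and store nothing. Assume from now on that $\Phi>0$, so that $R_I<I(Z;U)$.

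**Parameter Settings:** Let $h\in\mathcal H$ attain $\Phi$. Fix $\epsilon\in(0,1)$ and $0<\delta\le\epsilon\Phi/(m+3)$, and take the code of Lemma 1(ii). Since $(1-\epsilon)h\in\mathcal H$, for all large $n$ there is a joint type class $\mathcal T$ of $m+\ell$ sequences whose projections satisfy

$$\big|\tfrac1n\log|\mathcal T_{\mathcal A}|-(1-\epsilon)h(\mathcal A)\big|\le\delta\qquad(\mathcal A\subseteq\mathcal K).\tag{A1}$$

Every fiber of $\mathcal T\to\mathcal T_{\mathcal A}$ has size $|\mathcal T|/|\mathcal T_{\mathcal A}|$. This use of type classes follows [18].

Put $M_C=\max_c|\mathcal T_c|$ and $M_0=|\mathcal T|/|\mathcal T_{\mathcal C}|$. Then

$$\tfrac1n\log(M_C^mM_0)\le(1-\epsilon)\Phi+(m+2)\delta\le\tfrac1n\log M_K.$$

Reducing $K$ modulo $M_C^mM_0$ therefore gives a pair $(K_1,K_0)\in\mathbb Z_{M_C}^m\times[1:M_0]$ with

$$H(K_1,K_0|J_0)\ge\log(M_C^mM_0)-n\delta-1.\tag{A2}$$

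**Codebook Generation:** Embed each $\mathcal T_c$ in $\mathbb Z_{M_C}$. By (A1), $\mathcal T_{\mathcal C}$ has density at least $2^{-n(m+1)\delta}$ in $\mathbb Z_{M_C}^m$. A list of $\lceil2^{n(m+1)\delta}(1+m\ln M_C)\rceil$ independent uniform translates of $\mathcal T_{\mathcal C}$ leaves, on average, less than one point uncovered. Fix a list that covers the group.

**Encoding (Enrollment):** Let $\Lambda$ be the first shift in the list for which $V_{\mathcal C}:=S_{\mathcal C}-\Lambda$ lies in $\mathcal T_{\mathcal C}$. Let $V_{\mathcal K}$ be the $K_0$-th point of the fiber of $\mathcal T$ over $V_{\mathcal C}$. Set

$$S_{\mathcal G}=V_{\mathcal G},\qquad J=(J_0,\ S_{\mathcal C}+K_1).$$

**Decoding (Identification):** The decoder recovers $W$ and $K$. It subtracts $K_1$ to obtain $S_{\mathcal C}$ and then recomputes $S_{\mathcal G}$.

**Evaluations of Performance:** The error probability and the identification rate are those of Lemma 1(ii). The storage rate increases by at most $m(R_C+\delta)$. The sum $S_{\mathcal C}+K_1$ is independent of $(X^n,J_0)$, so $I(X^n;J)=I(X^n;J_0)$.

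*Analysis of Secrecy-Leakage:* We have

$$\begin{aligned}I(S_{\mathcal K};J)&\overset{\rm(a)}\le I(S_{\mathcal C},K_0;J_0,S_{\mathcal C}+K_1)\\&\overset{\rm(b)}\le I(K_0;J_0)+m\log M_C-H(K_1|K_0,J_0)\\&\overset{\rm(c)}\le n\delta+1,\end{aligned}$$

where

(a) holds because $(S_{\mathcal C},K_0)$ determines all keys,

(b) uses the independence of $S_{\mathcal C}$ and $(K,J_0)$,

(c) follows from (A2).

*Analysis of Key Rates and Secret-Key Leakage:* For large $n$, $H(\Lambda)\le n(m+2)\delta$. The pair $(V_{\mathcal K},\Lambda)$ determines $(S_{\mathcal C},K_0)$, so (A2) gives $H(V_{\mathcal K})\ge\log|\mathcal T|-nO(\delta)$. Since the fibers have equal size,

$$\log|\mathcal T_{\mathcal A}|-nO(\delta)\le H(V_{\mathcal A})\le\log|\mathcal T_{\mathcal A}|.$$

Also $|H(S_{\mathcal A})-H(V_{\mathcal A})|\le H(\Lambda)$. Thus $\frac1nH(S_{\mathcal A})=(1-\epsilon)h(\mathcal A)+O(\delta)$ for every $\mathcal A$, with constants depending only on $m$. Since $h$ is admissible, (4), (5) and (8) hold with any prescribed tolerance once $\epsilon$ and $\delta$ are small. ∎

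## Appendix B: Proofs of Theorems 2–4

Call a set function *symmetric* if it is invariant under permutations of $\mathcal C$ and of $\mathcal G$. A set has *type* $(i,j)$ if it contains $i$ chosen and $j$ generated keys. For symmetric $h$, let $h(i,j)$ be its value on such a set. For $\mathcal B$ of type $(i,j)$ and $g\notin\mathcal B$, put

$$\phi_h(i,j)=I_h(g;\mathcal B).$$

This quantity is nondecreasing in $i$ and $j$.

### A. Converse Part

The following lemma is the main tool. It is proved in Appendix C.

**Lemma 2.** *For RVs $A,B,E,C_1,\dots,C_r$, put*

$$\beta=\frac1r\sum_{p}\big[I(A;C_p)-I(A;C_p|B)\big],\qquad \tau=\sum_pH(C_p)-H(C_1,\dots,C_r),$$

$$L_1=\frac1r\sum_pI(A,B;C_p),\qquad L_2=I(A;B|E)+\frac1r\sum_p\big[I(A;C_p|B)+I(B;C_p|A)\big].$$

*For every integer $k\ge1$ and each $L\in\{L_1,L_2\}$,*

$$\beta\le\frac{I(E;A,B)+\tau}{r}+\frac{I(A;B|E)}{k}+\frac{(k-1)L}{2r}.\tag{B1}$$

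Inequality (B1) is linear in the entropies. It therefore remains valid when all terms are conditioned on a further RV, and it extends to $\mathcal H$. If $\tau=0$, the choice $k=\lceil\sqrt{2rI(A;B|E)/L}\,\rceil$ gives

$$\beta\le\frac{I(E;A,B)}{r}+\sqrt{\frac{2I(A;B|E)\,L}{r}}.\tag{B2}$$

If $I(A;B|E)=0$, take $k=1$ instead, and if $L=0$, let $k\to\infty$. With constant $E$ and $L=L_1$, (B2) is (1).

For linear functions of a uniform vector, we may take $E$ to be the intersection of the subspaces of linear forms defining $A$ and $B$. Then $I(A;B|E)=0$ and $I(E;A,B)=I(A;B)$. Conditioning corresponds to passing to a quotient space. Hence the case $k=1$ shows that on $\mathcal H_{\rm lin}$, also conditionally,

$$\beta\le\frac{I(A;B)+\tau}{r}.\tag{B3}$$

Now let $h$ be admissible and belong to one of the three cones. By averaging over permutations, we may assume that $h$ is symmetric. Write $\phi=\phi_h$. Clearly $h(\mathcal K)\ge\max\{mR_C,R_G\}$. The chain rule gives

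$$h(\mathcal K)\ge h(i,j)\ge iR_C+jR_G-\sum_{j'=0}^{j-1}\phi(i,j').\tag{B4}$$

Define

$$u_{i,j}=\phi(i+1,j)-\phi(i,j)\ge0.$$

This equals $I_h(g;c|\mathcal B)$ for $\mathcal B$ of type $(i,j)$ containing neither $g$ nor $c$. For $\mathcal D\subset\mathcal C$ of size $i$ and $c\notin\mathcal D$,

$$u_{i,0}=R_C-\big[h(\mathcal D\cup\{g,c\})-h(\mathcal D\cup\{g\})\big].$$

By submodularity, $u_{i,0}$ is nondecreasing in $i$. Thus $\phi(\cdot,0)$ is convex, and $\phi(0,0)=0$.

*Analysis of Cases (i) and (ii) of Theorem 2:* If $R_G\le\Gamma$, then $y=0$ and $\Phi_0=\max\{mR_C,R_G\}$, so there is nothing to prove. Let $R_G>\Gamma$. For $(i,j)$ as in (14), inequality (B4) gives

$$h(\mathcal K)\ge R_G+iR_C-\phi(i,0)+jy.\tag{B5}$$

If $m\le t$, convexity gives $\phi(i,0)\le i\Gamma/m$. Also $\phi(i,0)\le iR_C$. Hence (B5) yields $h(\mathcal K)\ge\Phi_0$.

Let $m>t$. If $x\ge y$, then $x>0$ and

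$$R_G+ix+jy\le\Gamma+(t+1)x\le\Gamma+mx=mR_C,$$

so $\Phi_0=mR_C$. If $x<y$, the inner maximum in (14) is attained at $j=\min\{t,\ell-1\}$ and $i=t-j$. When $\ell>t$ or $x=0$, it is matched by (B5) with $i=0$.

This settles cases (i) and (ii). The only situation left in case (iii) is $0<x<y$, where $\Phi_0=\Psi(1-s/m)$.

*Common Bounds for $\ell\le t<m$:* Put

$$\lambda=\frac{\phi(s,0)}{s},\qquad \Delta=\sum_{j=1}^{\ell-1}\big[\Gamma-\phi(s,j)\big].$$

Each summand is nonnegative because $s+\ell-1=t$. By (B4) at $(s,\ell)$,

$$\Gamma-s\lambda+\Delta\ge\xi\Gamma\quad\Longrightarrow\quad h(\mathcal K)\ge\Psi(\xi).\tag{B6}$$

Convexity and $\phi(t,0)\le\Gamma$ give

$$\lambda\le\Gamma/t,\qquad u_{i,0}\ge\lambda,\qquad\phi(i,0)\ge i\lambda\qquad(s\le i\le t).\tag{B7}$$

So far only the polymatroid axioms have been used. Since $\Delta\ge0$ and $\lambda\le\Gamma/t$, (B6) shows that $\Phi_{\rm Sh}\ge\Psi((\ell-1)/t)$. For $\ell\le2$, this is the lower bound $\Psi(\xi_0)$ of Theorem 3.

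Let $\mathcal P=\{(i,j):i\ge s,\ j\ge1,\ i+j\le t-1\}$. This set has $N$ elements. Since $\phi(t-j,j)\le\Gamma$, telescoping in $i$ gives

$$\Delta\ge\sum_{(i,j)\in\mathcal P}u_{i,j}.\tag{B8}$$

For $(i,j)\in\mathcal P$, we apply Lemma 2 conditionally on a set $\mathcal D$ of $i$ chosen keys. Let $A$ be one generated key, and let $B$ consist of $j$ others. Let $C_1,\dots,C_r$ be the remaining chosen keys. Then

$$r=m-i\ge m-t+2,\qquad\tau=0,\qquad\beta=u_{i,0}-u_{i,j}\ge\lambda-u_{i,j}.\tag{B9}$$

*Analysis of Case (iii) of Theorem 2:* We must prove the hypothesis of (B6) for $\xi=1-s/m$. This is immediate if $\lambda\le\Gamma/m$, so assume $\lambda>\Gamma/m$.

Every $(i,j)\in\mathcal P$ has $j\le\ell-2$, so we can take $E$ to be one more generated key. Then

$$\begin{aligned}I_h(E;A,B|\mathcal D)&=\phi(i,j+1)-\phi(i,0)\overset{\rm(a)}\le\Gamma-i\lambda,\\ I_h(A;B|E,\mathcal D)&=\phi(i,j+1)-\phi(i,1)\overset{\rm(b)}\le\Gamma-\phi(s,1)\le\Delta,\\ L_2&\overset{\rm(c)}=I_h(A;B|E,\mathcal D)+u_{i,j}+\sum_{j'=1}^{j}u_{i,j'}\overset{\rm(d)}\le3\Delta,\end{aligned}$$

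where

(a) uses $i+j+1\le t$ and (B7),

(b) uses $i+j+1\le t$ and $i\ge s$,

(c) expands $I_h(B;C_p|A,\mathcal D)$ by the chain rule,

(d) follows from the preceding line and (B8).

Put $\eta=\sqrt{6/(m-t+2)}$. By (B2) with $L=L_2$, and by (B9),

$$u_{i,j}\ge\lambda-\frac{\Gamma-i\lambda}{m-i}-\eta\Delta=\frac{m\lambda-\Gamma}{m-i}-\eta\Delta\ge\lambda-\frac\Gamma m-\eta\Delta.\tag{B10}$$

The error term is proportional to $\Delta$ itself, which is what permits an exact result. Summing over $\mathcal P$ and using (B8), we get

$$(1+N\eta)\Delta\ge N(\lambda-\Gamma/m).$$

Condition (15) is equivalent to $1+N\eta\le N/s$. Hence $\Delta\ge s(\lambda-\Gamma/m)$, and (B6) gives $h(\mathcal K)\ge\Psi(1-s/m)$.

*Analysis of the Lower Bound in (16):* Take $E$ constant. Since $i+j+1\le t$, admissibility gives $I_h(A;B|\mathcal D)\le\Gamma$ and $L_1\le I_h(C_1;A,B,\mathcal D)\le\Gamma$. By (B2), (B8) and (B9),

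$$\Delta\ge N\lambda-N\Gamma\sqrt{2/(m-t+2)}.$$

Here $s\ge N$, so (B7) gives

$$\Gamma-(s-N)\lambda\ge\xi_0\Gamma.\tag{B11}$$

The lower bound follows from (B6).

*Analysis of the Lower Bound in (17):* Let $h\in\mathcal H_{\rm lin}$. We have

$$I_h(A;B|\mathcal D)=\phi(i,j)-\phi(i,0)\le\Gamma-i\lambda.$$

If $\lambda>\Gamma/m$, then (B3) gives (B10) with $\eta=0$. Thus $\Delta\ge N(\lambda-\Gamma/m)$, and this also holds trivially if $\lambda\le\Gamma/m$. By (B11) and (B6), $h(\mathcal K)\ge\Psi(\xi_0-N/m)$. ∎

### B. Direct Part (Achievability)

Define the *redundancy* of a polymatroid $f$ by

$$\rho_f(\mathcal A)=\sum_{a\in\mathcal A}f(a)-f(\mathcal A).$$

Then $I_f(a;\mathcal B)=\rho_f(\mathcal B\cup\{a\})-\rho_f(\mathcal B)$.

We use two results of Matúš and Csirmaz [19, Lemma 3 and Theorem 1]. If $f\in\mathcal H$ and $T\ge0$, then the truncation $\min\{f,T\}$ lies in $\mathcal H$. So does the *tight part* of $f$,

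$$\mathcal A\mapsto\sum_{a\in\mathcal A}I_f(a;\mathcal K\setminus\{a\})-\rho_f(\mathcal A).\tag{B12}$$

Truncation clearly preserves $\mathcal H_{\rm Sh}$. It also preserves $\mathcal H_{\rm lin}$: project the subspaces generically over a large extension field, view the images as spaces over the original field, and take multiples and limits.

**Lemma 3.** *Let $f$ belong to one of the three cones. Suppose that $\rho_f(\mathcal C)=0$, that $f(c)\le R_C$ and $f(g)\le R_G$ for all $c,g$, and that $I_f(a;\mathcal B)\le\Gamma$ for all pairs in (8). Put*

$$h_f(\mathcal A)=|\mathcal A\cap\mathcal C|R_C+|\mathcal A\cap\mathcal G|R_G-\rho_f(\mathcal A).$$

*Then the same cone contains an admissible $h$ with*

$$h(\mathcal K)\le T:=\max\Big\{mR_C,\ \max_{|\mathcal A|=t+1}h_f(\mathcal A)\Big\}.$$

*Proof.* The function $h_f$ arises from $f$ by appending an independent string to each key. It is admissible and lies in the same cone. Truncating at $T$ changes none of the values that occur in (10). ∎

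**Common Core (Theorem 2):** Let $\theta=\min\{R_C,\kappa/m\}$. Give the chosen keys independent strings of rate $\theta$. Give every generated key the same core, consisting of these $m$ strings and a further independent string of rate $\kappa-m\theta$.

The resulting $f\in\mathcal H_{\rm lin}$ has $f(\mathcal K)=\kappa\le\Gamma$, so Lemma 3 applies. Since $\rho_f(i,j+1)=i\theta+j\kappa$, we have $h_f(i,j+1)=R_G+ix+jy$. This proves $\Phi_{\rm lin}\le\Phi_0$.

**Parameter Settings for Theorems 3 and 4:** Now let $\ell\le t<m$ and $R_C\ge3\Gamma$. Put $\mu=(m-s)/\ell\ge1$.

For $\xi\le\ell$, we have $\Psi(\xi)=mR_C$ whenever $R_G\le\mu R_C$. The three minima are nondecreasing in $R_G$. It therefore suffices to prove each upper bound when

$$R_G\ge\mu R_C\ge3\mu\Gamma.\tag{B13}$$

We will also use

$$\frac{m+\ell-1}{t}=\frac{m-s}{t}+1\le\mu+1.\tag{B14}$$

Let $\mathsf G$ be the graph on $\mathcal K$ in which two keys are adjacent unless both are chosen. A chosen key has degree $\ell$, and a generated key has degree $m+\ell-1$.

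**Pairwise Sharing:** Give each edge of $\mathsf G$ an independent string of rate $\gamma=\Gamma/t$, and give each key the strings on its edges. By (B13) and (B14), this $f\in\mathcal H_{\rm lin}$ satisfies the hypotheses of Lemma 3. Its redundancy is

$$\rho_f(i,j)=\gamma\Big[\binom{i+j}{2}-\binom i2\Big].$$

On $i+j=t+1$, the function $h_f$ is therefore convex in $i\in[s:t+1]$. At $i=t+1$ it is at most $mR_C$. At $i=s$ we have $\rho_f(s,\ell)=(\ell-\xi_0)\Gamma$. Hence $\Phi_{\rm lin}\le\Psi(\xi_0)$. This completes the proof of (17) and of the case $\ell\le2$ of Theorem 3.

**A Polymatroid Attaining $\Phi_{\rm Sh}$:** With $\gamma=\Gamma/t$, put

$$\rho(i,0)=0,\qquad\rho(i,j)=\gamma\big[i+(j-1)\max\{i,t\}\big]\quad(j\ge1),$$

and let $f(i,j)=i\ell\gamma+jm\gamma-\rho(i,j)$. The increments of $\rho$ are as follows.

- Raising $j$ by one adds $\gamma i$ if $j=0$, and $\gamma\max\{i,t\}$ if $j\ge1$.
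- Raising $i$ by one adds $\gamma\min\{j,1\}$ if $i<t$, and $\gamma j$ if $i\ge t$.

Both increments are nondecreasing in $i$ and $j$. They are at most $m\gamma$ and $\ell\gamma$, respectively. Thus $f$ is a polymatroid with $\rho_f=\rho$. Both increments are at most $\Gamma$ when $i+j\le t$, so Lemma 3 applies by (B13) and (B14).

For $i+j=t+1$ and $j\ge1$,

$$h_f(i,j)=\Gamma+i(R_C-\gamma)+j(R_G-\Gamma).$$

The right-hand side is affine in $i$, and its value at $i=t+1$ is at most $mR_C$. Evaluating it at $i=s$ gives $\Phi_{\rm Sh}\le\Psi(1-s/t)$. This completes the proof of Theorem 4.

**Gaussian Sharing:** It remains to prove the upper bound in (16). Let $\ell\ge3$. Below, implied constants and the meaning of "large $m$" depend only on $(\ell,t)$.

We replace the shared strings by weak Gaussian correlations. To second order this reproduces pairwise sharing, and the third-order term yields the gain. Since $\mathcal H$ is a cone, we may compute in nats.

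*Construction:* Let $\mathsf M$ be the adjacency matrix of $\mathsf G$, and put

$$\alpha=\frac1{2\sqrt{\ell m}},\qquad\Sigma=\mathsf I+\alpha\mathsf M.$$

The eigenvalues of $\mathsf M$ are $0$, $-1$, and the roots of $z^2-(\ell-1)z-\ell m$. All are at least $-\sqrt{\ell m}$, so $\Sigma\succeq\frac12\mathsf I$.

Let $G_{\mathcal K}$ be a Gaussian vector with covariance $\Sigma$. Its coordinates in $\mathcal C$ are independent. The identity $\Sigma^{-1}=\mathsf I-\alpha\mathsf M+\alpha^2\mathsf M\Sigma^{-1}\mathsf M$ gives

$$I(G_a;G_{\mathcal K\setminus\{a\}})=\tfrac12\ln(\Sigma^{-1})_{aa}\le\tfrac12\ln(1+2\alpha^2\deg a)\le\alpha^2\deg a.$$

Quantize each coordinate by refining finite partitions that generate the Borel sets. Mutual informations between disjoint groups of coordinates converge to their finite Gaussian values. Hence the tight parts (B12) of the quantized vectors converge to a symmetric $f_0\in\mathcal H$ with

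$$f_0(a)\le\alpha^2\deg a,\qquad\rho_{f_0}(\mathcal A)=-\tfrac12\ln\det\Sigma_{\mathcal A}.\tag{B15}$$

*Analysis of Secret-Key Leakage:* For $|\mathcal A|\le t+1$ and large $m$, expanding the logarithm gives

$$\rho_{f_0}(\mathcal A)=\frac{\alpha^2}{4}\operatorname{tr}\mathsf M_{\mathcal A}^2-\frac{\alpha^3}{6}\operatorname{tr}\mathsf M_{\mathcal A}^3+O(\alpha^4).\tag{B16}$$

The two traces are twice the number of edges and six times the number of triangles of $\mathsf G$ inside $\mathcal A$. Adding a key to a set of at most $t$ keys creates at most $t$ edges and removes no triangle. Thus, for some constant $b_0\ge0$ and all pairs in (8),

$$I_{f_0}(a;\mathcal B)\le\tfrac12\alpha^2(t+b_0\alpha^2).$$

Set

$$\gamma=\frac{\Gamma}{t+b_0\alpha^2},\qquad f_1=\frac{2\gamma}{\alpha^2}f_0.$$

Then $f_1$ satisfies all the leakage constraints. A generated key is adjacent to every other key, so (B16) gives

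$$\phi_{f_1}(i,j)=\gamma\Big[i+j-2\alpha\Big(ij+\binom j2\Big)+O(\alpha^2)\Big]\qquad(i+j\le t).\tag{B17}$$

The triangle term leaves part of the allowed leakage unused, and we now spend it. Put $\psi(0)=0$ and

$$\psi(j)=\Gamma-\phi_{f_1}(t-j,j)\ge0\qquad(1\le j\le\ell-1).$$

For $1\le j\le\ell-2$, (B17) gives

$$\psi(j+1)-\psi(j)=\gamma\big[2\alpha(t-j-1)+O(\alpha^2)\big].$$

Since $t-j-1\ge1$, the sequence $\psi$ is nondecreasing for large $m$. Define

$$f_2(\mathcal A)=\sum_{\nu=1}^{\ell-1}\big[\psi(\nu)-\psi(\nu-1)\big]\min\{|\mathcal A\cap\mathcal G|,\nu\}.$$

Each function $\min\{|\mathcal A\cap\mathcal G|,\nu\}$ is a truncated entropy function, so $f_2\in\mathcal H$. Moreover, $f_2(c)=0$, $f_2(g)=\psi(\ell-1)\le\Gamma$, and $\phi_{f_2}(i,j)=\psi(j)$.

Let $f=f_1+f_2$. Its leakage about a chosen key equals that of $f_1$, and $\phi_f(i,0)=\phi_{f_1}(i,0)$. For $j\ge1$ and $i+j\le t$, we have $\phi_f(i,j)\le\phi_f(t-j,j)=\Gamma$. Thus $f$ satisfies all the leakage constraints.

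*Analysis of Key Rates:* For large $m$ we have $\mu\ge3$. By (B13)–(B15), $\rho_f(\mathcal C)=0$ and

$$f(c)\le2\gamma\ell\le R_C,\qquad f(g)\le2(\mu+1)\Gamma+\Gamma\le3\mu\Gamma\le R_G.$$

Hence Lemma 3 applies.

*Analysis of Joint Entropy:* In a set of size $t+1$, replacing a chosen key by a generated key raises $h_f$ by at least $R_G-R_C-\Gamma\ge0$. The inner maximum in Lemma 3 is therefore attained at type $(s,\ell)$. There,

$$\begin{aligned}\rho_f(s,\ell)&\overset{\rm(a)}=\phi_{f_1}(s,0)+\sum_{j=1}^{\ell-1}\big[\Gamma-\phi_{f_1}(t-j,j)+\phi_{f_1}(s,j)\big]\\ &\overset{\rm(b)}=(\ell-1)\Gamma+\gamma\Big[s-\sum_{j=1}^{\ell-1}(\ell-1-j)(1-2\alpha j)+O(\alpha^2)\Big]\\ &\overset{\rm(c)}=(\ell-1)\Gamma+\gamma\Big[s-N+2\alpha\binom\ell3+O(\alpha^2)\Big]\\ &\overset{\rm(d)}=\Gamma\Big[\ell-\xi_0+\frac{\binom\ell3}{t\sqrt{\ell m}}+O(1/m)\Big],\end{aligned}$$

where

(a) uses the chain rule and the definition of $\psi$,

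(b) follows from (B17) and $t-s=\ell-1$,

(c) uses $\sum_j(\ell-1-j)=N$ and $\sum_jj(\ell-1-j)=\binom\ell3$,

(d) uses $s-N=t(1-\xi_0)$ and the values of $\alpha$ and $\gamma$.

Lemma 3 now gives the upper bound in (16). ∎

## Appendix C: Proof of Lemma 2

Inequality (B1) depends only on the laws of $(A,B,E)$ and $(A,B,C_1,\dots,C_r)$. We may therefore introduce vectors $C^{(1)},\dots,C^{(k)}$ with the following properties.

- Each $(A,B,C^{(\nu)})$ has the law of $(A,B,C_1,\dots,C_r)$.
- The variables $E,C^{(1)},\dots,C^{(k)}$ are conditionally independent given $(A,B)$.

Let $Q_1,\dots,Q_k$ be independent and uniform on $[1:r]$, and independent of everything else. Put

$$F_\nu=\big(Q_\nu,C^{(\nu)}_{Q_\nu}\big),\qquad P_\nu=(E,F_1,\dots,F_{\nu-1}).$$

Thus $F_\nu$ reveals one random coordinate of the $\nu$-th copy, and

$$\beta=I(A;F_\nu)-I(A;F_\nu|B)=I(A;B)-I(A;B|F_\nu).$$

Expanding both sides into entropies verifies the identity

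$$\begin{aligned}I(A;B|P_\nu)-I(A;B|P_{\nu+1})={}&\beta-I(F_\nu;P_\nu)+I(F_\nu;P_\nu|A)\\&+I(F_\nu;P_\nu|B)-I(F_\nu;P_\nu|A,B).\end{aligned}$$

The last term is zero, and the two before it are nonnegative. Summing over $\nu\in[1:k]$ gives

$$I(A;B|E)\ge k\beta-\sum_{\nu=1}^kI(F_\nu;P_\nu).\tag{C1}$$

Put $L_0=I(A,B;F_1|E)$. Then

$$\begin{aligned}r\,I(F_\nu;P_\nu)&=\sum_{p=1}^rI(C^{(\nu)}_p;P_\nu)\\&\overset{\rm(a)}\le I(C^{(\nu)};P_\nu)+\tau\\&\overset{\rm(b)}\le I(A,B;P_\nu)+\tau\\&\overset{\rm(c)}\le I(E;A,B)+(\nu-1)L_0+\tau,\end{aligned}$$

where

(a) is subadditivity of conditional entropy,

(b) uses the Markov chain $C^{(\nu)}-(A,B)-P_\nu$,

(c) uses the chain rule and the fact that $F_1,\dots,F_k$ are conditionally i.i.d. given $(A,B,E)$.

Substituting into (C1) and dividing by $k$ proves (B1) with $L_0$ in place of $L$.

It remains to show that $L_0\le\min\{L_1,L_2\}$. The Markov chain $E-(A,B)-F_1$ gives

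$$L_0\le I(A,B,E;F_1)=I(A,B;F_1)=L_1.$$

Also,

$$L_0=I(A;F_1|B,E)+I(B;F_1|A,E)+I(A;B|E)-I(A;B|E,F_1).$$

By the same Markov chain, $I(A;F_1|B,E)\le I(A,E;F_1|B)=I(A;F_1|B)$. Likewise, $I(B;F_1|A,E)\le I(B;F_1|A)$. Hence $L_0\le L_2$. ∎
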